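# The Approximation Threshold of Uncapacitated Facility Location with at Most Five Profitable Sites per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the uncapacitated facility location problem

$$\max_{S\subseteq I}\quad Z(S)=\sum_{j\in J}\max_{i\in S}b_{ij}-\sum_{i\in S}c_i,$$

where solutions are measured by $(Z(S)-Z_R)/(Z^*-Z_R)$. Here $Z^*$ is the optimum and $Z_R=\sum_j\min_i b_{ij}-\sum_i c_i$. Ageev and Sviridenko (1999) obtained the ratio $0.828$. Their linear relaxation gives no more, even if each client has only two sites that are better than its worst one.

We determine the best possible ratio when each client has at most five such sites. It is the real root $\alpha=0.876933\ldots$ of
$$\alpha+(3\alpha/4)^5=1.$$
On these instances a randomized polynomial-time algorithm attains $\alpha-\varepsilon$ in expectation. Under the Unique Games Conjecture, attaining $\alpha+\varepsilon$ is NP-hard. Whether $\alpha$ can be attained without the restriction to five sites is left open.

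**Keywords:** facility location, maximum satisfiability, semidefinite programming, approximation threshold

## 1 Introduction

Let $I$ be a set of $m$ sites and $J$ a set of clients. Opening site $i$ costs $c_i\ge0$, and serving client $j$ from it earns $b_{ij}\ge 0$. The uncapacitated facility location problem (UFLP) asks for a set $S$ of largest net profit $Z(S)$. Since $Z$ changes sign, Cornuejols, Fisher and Nemhauser [6] proposed approximating

$$\max_{S\subseteq I}\ (Z(S)-Z_R). \tag{1}$$

They obtained the ratio $1-1/e$. Ageev and Sviridenko [1] raised it to $2(\sqrt2-1)$ by linear programming and proved that some ratio below 1 is NP-hard to attain. This left open where the threshold lies.

Call site $i$ *profitable* for client $j$ if $b_{ij}>\min_{i'}b_{i'j}$. The *rank* of an instance is the largest number of sites profitable for one client. A site may be profitable for any number of clients, and the profits and costs are otherwise arbitrary.

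**Theorem 1.** *Let $\alpha$ be the real root of $\alpha+(3\alpha/4)^5=1$, and let $\varepsilon>0$. For instances of (1) of rank at most five:*

*(a) A randomized polynomial-time algorithm finds $S$ with $\mathbf E[Z(S)-Z_R]\ge(\alpha-\varepsilon)(Z^*-Z_R)$.*

*(b) Under the Unique Games Conjecture, the ratio $\alpha+\varepsilon$ is NP-hard to attain.*

*(c) The integrality ratio of the basic semidefinite relaxation is exactly $\alpha$.*

A proof of the Unique Games Conjecture has been released in [13]. Granting it, (b) is unconditional. Part (b) applies equally to instances of unrestricted rank, but we do not prove (a) for any rank above five.

The closest tight result is due to Brakensiek, Huang and Zwick [5]. They found the threshold $0.9539\ldots$ for clauses of the forms $x\vee y$, $x$ and $\bar x$, which corresponds to rank two. For larger ranks one can apply algorithms for MAX SAT. These give $7/8$ for clauses of length three [11], a numerically supported $0.8721$ for length four [9], and $5/6$ in general [15]. Our threshold exceeds $7/8$, which cannot be beaten for MAX 3SAT [10] and, under the conjecture, cannot be reached for MAX SAT [4]. Filmus, Schwartz and Smal [8] have used semidefinite programming for a related coverage problem.

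Our rounding belongs to the family of Feige and Langberg [7], with a rounding function that depends on the bias of the variable, as in [12]. Non-monotone rounding functions were used in [3]. The upper bound uses pairwise independence, as in [2], and the theorem of Raghavendra [14].

The main difficulty is that a five-dimensional Gaussian integral must be estimated with no loss in the worst case. We use a bell-shaped rounding function, for which the integral has a determinant formula. The bell that matches the upper bound is slightly higher than 1, so it is not a probability. We flatten its top by an oscillation, choosing the phase so that the integral changes only in the second order.

## 2 Reduction to MAX SAT* with short clauses

We recall the equivalence established in [1]. The problem MAX SAT* is

$$\max_{x\in\{0,1\}^m}\ \sum_l f_l\bigvee_{i\in C_l}x_i+\sum_i g_i\bar x_i,\qquad f_l,g_i\ge0. \tag{2}$$

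Given an instance of UFLP, put $g_i=c_i$. For each client, sort the sites by decreasing profit. For each $k<m$, form a clause from the first $k$ sites, weighted by the difference between the $k$th and $(k+1)$st profits. The sums telescope, so the incidence vector of $S$ has value $Z(S)-Z_R$. Clauses of positive weight contain only profitable sites.

Conversely, a clause $C_l\ne I$ is represented by a client with profit $f_l$ on $C_l$ and profit 0 elsewhere. Hence Theorem 1 is a statement about (2) with $|C_l|\le5$.

Here the maximum over an empty $S$ is read as $\min_i b_{ij}$. If $S$ is required to be nonempty, run the algorithm once with each site forced open. For the hardness result, add a free site that earns nothing.

## 3 An $(\alpha-\varepsilon)$-approximation algorithm for clauses of length at most five

The basic semidefinite relaxation has a unit vector $v_0$, vectors $v_i$, and for each clause the distribution of a random subset $T_l\subseteq C_l$:

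$$\max\ \sum_l f_lz_l+\sum_i g_i(1-p_i) \tag{SDP}$$

subject to

$$p_i=v_i\cdot v_0=v_i\cdot v_i,\qquad z_l=\Pr(T_l\ne\emptyset),\qquad \Pr(i,j\in T_l)=v_i\cdot v_j\quad(i,j\in C_l).$$

Put $\gamma=16/9$. For $0\le p<1$ define

$$\sigma^2=p(1-p),\quad H=\gamma\sigma^2,\quad d=\frac{\gamma}{1-H},\quad h=d\sigma^2,\quad A=\sqrt2\Big(p+\frac5{12}\Big),$$

$$\kappa=\ln(\alpha(1-p))+\frac{A^2}{2\gamma}-\frac12\ln(1-H),\qquad \eta=1.02\max(\kappa,0),$$

$$\theta=\frac{\pi d}{A},\qquad \omega^2=\theta^2\sigma^2(1-H)=\frac{\pi^2\gamma h}{A^2}.$$

Note that $H\le4/9$ and $d\le3.2$. The bell and the rounding function are

$$\varphi_p(t)=\exp\Big(\kappa-\frac d2\Big(t+\frac A\gamma\Big)^2\Big),\qquad
F_p(t)=\varphi_p(t)\,\frac{1+\eta\cos\big(\theta(t+A\sigma^2)\big)}{1+\eta e^{-\omega^2/2}}.$$

Set $F_1=0$. A subscript $i$ on any of these quantities means evaluation at $p_i$.

The algorithm has two steps.

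1. Find a feasible solution of (SDP) within a factor $1-\varepsilon$ of its optimum.
2. Draw a standard Gaussian vector $\xi$ and put $G_i=\xi\cdot(v_i-p_iv_0)$. Given $\xi$, independently set $x_i=0$ with probability $F_{p_i}(G_i)$, and $x_i=1$ otherwise.

**Lemma 1.** *We have $0\le F_p\le1$, and $\mathbf E F_p(G)=\alpha(1-p)$ for $G\sim N(0,\sigma^2)$. Whenever $\eta>0$,*

$$\eta\le0.036,\qquad \eta\le0.071h,\qquad \omega^2\ge6. \tag{3}$$

*Proof.* Put $x=(1-2p)^2/(1-H)\in[0,1]$. For $0\le t\le0.0695$, differentiation in $p$ gives

$$(\kappa-th)''=-\frac1{(1-p)^2}+\frac98+d\Big[\frac89x-1+\frac{2t}{1-H}\Big(1-\frac{16}9x\Big)\Big].$$

The bracket is at most $-1/9$, as one sees by separating $x\ge9/16$ from $x<9/16$. Hence $\kappa-th$ is concave. Using $\ln\alpha=-0.131324\ldots$, we obtain three facts.

- We have $\kappa(0.095)<0<\kappa(0.25)$ and $\kappa(0.43)<0$. Thus $\eta>0$ implies $0.095<p<0.43$.
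- We have $\kappa(0.28)<0.03508$, $0<\kappa'(0.28)<0.005$ and $\kappa'(0.29)<0$. Thus $\kappa<0.03513$ and $\eta<0.0359$.
- The function $\kappa-0.0695h$ has positive derivative at $0.22$. At $0.225$ its derivative lies in $(-0.003,0)$ and its value is below $-0.0003$. It is therefore negative everywhere, and $\eta\le0.071h$.

The second derivative of $\sqrt h$ has the sign of $-(12H^2-4\gamma H+\gamma)$, which is negative. Since $A$ is affine, it suffices to check $\omega^2\ge6$ at $0.095$ and $0.43$. The values there exceed $6.04$ and $9.4$. This proves (3).

Next we show that $\eta\le1.1d/\theta^2$. The right side equals $1.1A^2(1-H)/(\pi^2\gamma)$, which increases with $p$. At $p=0.095,\,0.18,\,0.23$ it exceeds $0.0278,\,0.0329,\,0.0359$, respectively. On the other hand, $0.071h<0.0253$ for $p\le0.18$, and $0.071h<0.0327$ for $p\le0.23$. Together with $\eta<0.0359$, this proves the claim.

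Now put $x=\theta(t+A/\gamma)$, so that $\theta(t+A\sigma^2)=x-\pi$. Then

$$\ln F_p(t)\le\kappa-\frac{d}{2\theta^2}x^2-\eta\cos x\le\kappa-\eta\Big(\frac{x^2}{2.2}+\cos x\Big).$$

The last parenthesis exceeds $0.985$. This is clear for $x^2\ge5$. For $x^2\le5$ it follows from the Taylor lower bound $1-x^2/22+5x^4/144$. Hence $F_p\le1$.

Finally, a Gaussian integral gives $\mathbf E\varphi_p(G)=\alpha(1-p)$. Reweighting by $\varphi_p$ turns the law of $G$ into $N(-A\sigma^2,\sigma^2(1-H))$, under which the cosine has mean $e^{-\omega^2/2}$. □

The next two sections prove the following inequality.

**Lemma 2.** *For every feasible solution of (SDP) and every clause with $|C_l|\le5$,*

$$\mathbf E\prod_{i\in C_l}F_{p_i}(G_i)\le1-\alpha z_l. \tag{4}$$

By Lemma 1, the clause $\bar x_i$ is satisfied with probability $\alpha(1-p_i)$. By Lemma 2, the clause $C_l$ is satisfied with probability at least $\alpha z_l$. Summing gives Theorem 1(a) and the lower bound in (c).

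## 4 A Gaussian estimate

Fix a clause $\{1,\dots,k\}$ with $k\le5$ and all $p_i<1$. Let $Q$ be the left side of (4). Let $C$ be the covariance matrix of $(G_1,\dots,G_k)$, and let $N$ be $C$ with its diagonal replaced by zeros. We write $\mathbf A=(A_1,\dots,A_k)$, and $\|\cdot\|$ for the Frobenius norm.

**Lemma 3.** *Let $(s,\beta)$ be one of the pairs*

$$(9/4,\,0),\quad(2,\,0.004),\quad(7/4,\,0.015),\quad(3/2,\,0.035),\quad(5/4,\,0.066).$$

*Then for every $W\in\mathbf R^k$,*

$$\ln Q\le\sum_i\ln(\alpha(1-p_i))+k\beta+\frac{s^2}4\|N\|^2+\frac12W^TNW+\frac9{32}|W-\mathbf A|^2. \tag{5}$$

*Proof.* Since $C\succeq0$, the eigenvalues of $N$ are at least $-1/4$. Put $D=\operatorname{diag}(d_i)$ and $U=(\mathrm{Id}+\gamma N)^{-1}$. Our parameters satisfy $D^{-1}+C=\gamma^{-1}\mathrm{Id}+N$. Completing the square therefore gives

$$Q_0:=\mathbf E\prod_i\varphi_{p_i}(G_i)
=(\det U)^{1/2}\exp\Big(\frac{|\mathbf A|^2-\mathbf A^TU\mathbf A}{2\gamma}\Big)\prod_i\alpha(1-p_i). \tag{6}$$

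The exponent in (6) is the minimum over $W$ of the last two terms of (5).

*The effect of the oscillation.* We show that

$$Q/Q_0\le1+0.118\|N\|^2. \tag{7}$$

After reweighting by $\prod_i\varphi_{p_i}(G_i)$, the vector $G$ is Gaussian with covariance

$$\widetilde C=D^{-1}-D^{-1}(D^{-1}+C)^{-1}D^{-1}.$$

On the indices with $\eta_i>0$, let $\Gamma$ be the reweighted covariance of the variables $G_i/(\sigma_i\sqrt{1-H_i})$. Then

$$\Gamma_{ij}=-\frac{U_{ij}}{\sqrt{h_ih_j}}\quad(i\ne j),\qquad e_i:=1-\Gamma_{ii}=\frac{U_{ii}-1}{h_i}\ge0.$$

The matrix $\widetilde C$ is monotone in $C$. Moreover $C\succeq aa^T$, where $a$ is the $i$th column of $C$ divided by $\sigma_i$. Thus $\widetilde C\succeq aa^T/(1+a^TDa)$, which yields

$$\Gamma_{ii}\ge\frac1{1+\ell_i},\qquad \ell_i=\frac\gamma{h_i}\sum_{j\ne i}d_jN_{ij}^2.$$

In particular $e_i\le\ell_i$ and $e_i^2\le\ell_i/4$. By (3), $\sum_i\eta_i\ell_i\le0.404\|N\|^2$.

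Expand the product of the cosine factors into complex exponentials, and bound each expectation by its modulus. The normalizing denominator is at least 1, so

$$\frac Q{Q_0}-1\le\sum_{B\ne\emptyset}\Big(\prod_{i\in B}\eta_i\Big)\max(\Delta_B,0),\qquad
\Delta_B=\mathbf E_\nu\big[e^{-\nu^T\Gamma\nu/2}-e^{-|\nu|^2/2}\big].$$

Here $\nu$ is supported on $B$, with independent uniform coordinates $\nu_i=\pm\omega_i$.

The derivative of $\exp(-\omega^2/(2+2\ell))$ in $\ell$ is at most $8/(e^2\omega^2)$. Hence $\Delta_{\{i\}}\le0.1805\,\ell_i$.

For $|B|\ge2$, put $X=\nu^T(\mathrm{Id}-\Gamma)\nu/2$ and $X_0=|\nu|^2/2$. Since $X\le X_0$, we have $e^X\le1+X+e^{X_0}X^2/X_0^2$. Averaging over the signs and using $\omega_i^2\ge6$ gives

$$\Delta_B\le3e^{-6}\sum_{i\in B}e_i+\sum_{i\in B}e_i^2+\sum_{\{i,j\}\subseteq B}\Gamma_{ij}^2
\le0.258\sum_{i\in B}\ell_i+\sum_{\{i,j\}\subseteq B}\Gamma_{ij}^2.$$

Now sum over $B$, using $k\le5$, the bounds (3), and $\|U-\mathrm{Id}\|\le3.2\|N\|$. The coefficient of $\|N\|^2$ is at most

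$$0.404\big(0.1805+0.258(1.036^4-1)\big)+\tfrac12\cdot1.036^3\cdot0.071^2\cdot3.2^2<0.118.$$

This proves (7).

*The determinant.* Since $\operatorname{tr}N=0$, we have $\frac12\ln\det U=\operatorname{tr}\psi(N)$, where $\psi(t)=\frac12(\gamma t-\ln(1+\gamma t))$. Take the quadratic that agrees with $\psi$ at $-1/4$ and is tangent to it at $t_0$. As $\psi'''<0$, this quadratic bounds $\psi$ from above on $[-1/4,\infty)$. Its coefficients have the following upper bounds.

| $t_0$ | 0 | 0.12 | 0.28 | 0.53 | 0.96 |
|---|---|---|---|---|---|
| coefficient of $t^2$ | 1.147 | 0.874 | 0.646 | 0.442 | 0.270 |
| constant term | 0 | 0.004 | 0.015 | 0.035 | 0.066 |

The linear term contributes nothing to the trace. Each leading coefficient, increased by $0.118$, is below the corresponding $s^2/4$. Combining this with (6) and (7) proves (5). □

## 5 Proof of the clause inequality

We now prove Lemma 2. Drop the index $l$ and put $y=1-z$. We have $Q\le\alpha(1-p_i)$ for every $i$, and $(1-\alpha)/\alpha>0.14$. So (4) holds unless

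$$p_i<0.86-y\quad\text{for all }i. \tag{8}$$

Assume (8). This excludes $k=1$.

### Clauses of length two

Put $a=(1-p_1)(1-p_2)$ and $n=N_{12}=y-a$. By Lemma 3, $Q\le\alpha^2ae^g$, where

$$g=\tfrac{81}{32}n^2+W_1W_2n+\tfrac9{32}|W-\mathbf A|^2.$$

Since $1-\alpha z\ge\alpha^2(0.16+1.14y)$, it suffices to prove

$$a(e^g-1.14)\le0.16+1.14n. \tag{9}$$

If $-0.14\le n\le0$, take $W=\mathbf A$. Then $g\le0.05$, and (9) follows.

If $n>0$, again take $W=\mathbf A$, and put $t=\sqrt a$. Then $n\le t(1-t)$ and $g\le\frac{81}{32}n^2+2(\frac{17}{12}-t)^2n$. By convexity in $n$, only $n=t(1-t)$ needs checking. There

$$g\le t(1-t)(4.02-3.13t)\le1.3(1-t).$$

Hence $te^g\le e^{0.3}/1.3<1.14$, which gives (9).

If $n<-0.14$, put $t=-n$ and take $W=1.6\mathbf A$. Both $p_1p_2$ and $a$ are at least $t$. Consequently $(p_1-p_2)^2\le1-4t$ and $A_1A_2\ge16t/3+25/72$. Using $|\mathbf A|^2=2A_1A_2+2(p_1-p_2)^2$, we get

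$$g\le-11.12t^2-0.61t+0.273\le\min(0,\,1-6.25t).$$

Thus $e^g\le1$ and $te^g\le0.16$. Since $a\ge t$, (9) follows.

### Two inequalities for the local distribution

From now on $k\in\{3,4,5\}$. Put

$$P=\sum_ip_i,\qquad \rho=P-z=\mathbf E(|T|-1)_+,\qquad r=\frac{1+\rho}k,\qquad y^*=\frac{k(0.86-r)}{k-1}.$$

Averaging (8) shows that $y<y^*$. Also $y^*\le0.825$, because $r\ge1/k$.

Let $Y_{ij}=\Pr(i,j\in T)$ for $i\ne j$, and let $Y_{ii}=0$. Then $N_{ij}=Y_{ij}-p_ip_j$ for $i\ne j$. Define $\zeta_j=\mathbf E[\mathbf 1_{j\notin T}(|T|-1)_+]$, which lies in $[0,\rho]$. We have

$$\sum_iY_{ij}=\rho-\zeta_j\le\rho,\qquad \|Y\|^2\le\frac\rho{k-1}\Big(k\rho+\sum_j\zeta_j\Big). \tag{10}$$

The first relation is immediate. It implies

$$\|Y\|^2=\mathbf E\sum_{i,j\in T}Y_{ij}\le\rho\,\mathbf E\big[|T|\mathbf 1_{|T|\ge2}\big].$$

The second relation follows because $(k-1)t\le k(t-1)+(k-t)(t-1)$ for $2\le t\le k$.

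We also need a lower bound for the target. We have

$$\ln(1-\alpha z)\ge\ln(1-\alpha)+yL(y),\qquad L(y)=\frac{\ln(1+7.1256y)}y,$$

where $\ln(1-\alpha)=-2.095030\ldots$. The function $L$ is convex and decreasing. Its value at $0.54$ and its tangent at $0.55$ give

$$L(y)\ge2.92\quad(y\le0.54),\qquad L(y)\ge4.3-2.6y\quad(y\le1). \tag{11}$$

### The case $r\ge1/2$

Here $y\le0.54$ and $P\ge k/2-y$. Apply Lemma 3 with $s=3/2$ and all $W_i=w$, where $w=1.05,\,0.9,\,0.7$ for $k=3,4,5$. We use $\|N\|^2\le k(k-1)/16$ and, by (10),

$$\sum_{i,j}N_{ij}\le k\rho-P^2+\sum_ip_i^2\le\frac{k^2}4-k+ky+\sum_ip_i^2.$$

With $\delta=p-1/2$ we have $\ln(1-p)\le-\ln2-2\delta-1.2\delta^2$ on $[0,1)$. Since $9/16+w^2/2<1.2$, the function

$$\ln(\alpha(1-p))+\tfrac9{32}(A(p)-w)^2+\tfrac12w^2p^2$$

lies below its tangent at $1/2$, and that tangent has negative slope. Summing over $i$, we bound $\ln Q$ for $k=3,4,5$ by

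$$-2.10+2.91y,\qquad-2.15+2.90y,\qquad-2.13+2.51y.$$

By (11), each bound implies (4).

### The case $r<1/2$: reduction to one variable

Choose $(s,\beta)$ from Lemma 3 and numbers $u,\chi\ge0$. Put $K=s^2/4$ and $w=u+sr$. Our choices will satisfy $9/8\le sw\le9/2$. Define

$$\Lambda=\begin{cases}\dfrac{K\rho}{k-1}-\dfrac{u^2}2&\text{if }\chi=0,\\[2mm]
\dfrac{K\rho}{k-1}-\dfrac{u^2}2-sur+\dfrac{\rho s^2u^2}{4\chi}&\text{if }\chi>0,\end{cases}$$

and suppose that $\Lambda\le0$.

Apply (5) with $W_i=u+sp_i$. Put $B_{ij}=\frac12u^2+\frac12su(p_i+p_j)$. This choice of $W$ gives the identity

$$K\|N\|^2+\tfrac12W^TNW=K\|Y\|^2+\sum_jB_{jj}(\rho-\zeta_j)-\sum_{i\ne j}p_ip_j(B_{ij}+Kp_ip_j).$$

Let $\delta_j=p_j-r$. Since $\Lambda\le0$ and $0\le\zeta_j\le\rho$,

$$\zeta_j\Big(\frac{K\rho}{k-1}-B_{jj}\Big)\le\chi\delta_j^2.$$

For $\chi>0$ this uses $-\rho su\delta\le\chi\delta^2+(\rho su)^2/(4\chi)$. Together with (10), it eliminates the distribution of $T$:

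$$\begin{aligned}\ln Q\le{}&k\beta+\frac{Kk\rho^2}{k-1}-\sum_{i\ne j}p_ip_j(B_{ij}+Kp_ip_j)\\
&+\sum_i\Big[\ln(\alpha(1-p_i))+\rho B_{ii}+\frac9{32}(W_i-A_i)^2+\chi\delta_i^2\Big].\end{aligned} \tag{12}$$

We expand (12) around $p_1=\dots=p_k=r$, holding $\rho=kr-1$ fixed. With $n=(1-r)((k-1)r-1)$, its value at that point is

$$\Phi=k\Big[\ln(\alpha(1-r))+\beta+\frac{Kn^2}{k-1}+\frac{w^2n}2+\frac9{32}(w-A(r))^2\Big].$$

Each partial derivative there equals $-\lambda$, where

$$\lambda=\frac1{1-r}-\rho su-\frac9{16}(s-\sqrt2)(w-A(r))+(k-1)r(u^2+3sur+s^2r^2).$$

Put $V=\sum_i\delta_i^2$ and

$$a=\frac{u^2}2+\frac9{32}(s-\sqrt2)^2+\chi-(k-3)\Big(sur+\frac{s^2r^2}2\Big)-\frac{27}8r.$$

The function $\ln(1-p)+\frac98p^3$ is concave. So the remainder of $\ln(1-p_i)$ beyond its linear part is at most $-\frac{27}8r\delta_i^2-\frac98\delta_i^3$. Expand the polynomial terms exactly, use $\sum_i\delta_i=-y$, and discard $-K(V^2-\sum_i\delta_i^4)\le0$. The result is

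$$\ln Q\le\Phi+\lambda y-\Big(w^2-\frac{u^2}2\Big)y^2+(a+swy)V+\Big(sw-\frac98\Big)\sum_i\delta_i^3. \tag{13}$$

Center the deviations by writing $t_i=\delta_i+y/k$, and put $V'=\sum_it_i^2$. Then

$$V=V'+\frac{y^2}k,\qquad \sum_i\delta_i^3=\sum_it_i^3-\frac{3y}kV'-\frac{y^3}{k^2}.$$

By (8), $t:=\max_it_i\le(0.86-r)(1-y/y^*)$. Moreover,

$$V'=\sum_ip_it_i\le krt,\qquad\sum_it_i^3\le\frac{k-2}{k-1}\,tV'.$$

For the last inequality, expand $\sum_i(t-t_i)(t_i+\frac t{k-1})^2\ge0$ and use $V'\ge kt^2/(k-1)$.

Define

$$R=a+\Big(sw-\frac98\Big)\frac{k-2}{k-1}(0.86-r),\qquad\tau=\Big(\frac98(k+1)-sw\Big)r(0.86-r),$$

$$a_2=w^2-\frac{u^2}2-\frac ak,\qquad a_3=\frac{(k-1)sw+9/8}{k^2}.$$

After substitution in (13), the coefficient of $V'$ is at most $R+\frac yk(\frac98(k+1)-sw)$. If $R\le0$, it follows that

$$\ln Q\le\Phi+y\big[\lambda+\tau(1-y/y^*)-a_2y+a_3y^2\big].$$

The bracket is convex in $y$. On $[0,y^*]$ it is therefore at most $E-2.6y$, where

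$$E=\max\big\{\lambda+\tau,\ \ \lambda+y^*(2.6-a_2+a_3y^*)\big\}.$$

Put $M=\ln(1-\alpha)-\Phi$. By (11) and $1.2y\le1$, inequality (4) follows from the four conditions

$$\Lambda\le0,\qquad R\le0,\qquad M\ge0,\qquad E\le4.3+1.2M. \tag{14}$$

They involve the solution of (SDP) only through $r$.

### Reduction to endpoints

Fix $k,s,u,\chi$. The quantities in (14) depend on $r$ as follows.

- $\Lambda$ is affine.
- $R$ is decreasing, since $R'\le-\frac{27}8+\frac34\cdot0.66\,s^2<0$.
- $E$ is convex. Indeed $\lambda''\ge6(k-1)sw$. From $sw\ge9/8$ and $s^2\le ksw$ we get $\tau''\ge-(3.72k-4)sw$. Similarly, the second derivative of $y^*(2.6-a_2+a_3y^*)$ is at least $-(3k+1)sw$.
- $\Phi''$ is decreasing, since
$$\frac{\Phi''}k=-\frac1{(1-r)^2}+\frac{2Kk^2}{k-1}+2ksu-(k-1)(u^2+6sur+3s^2r^2)+\frac9{16}(s-\sqrt2)^2.$$

### The tight range

Let $k=5$ and $0.2\le r\le0.27$. Write $r=1/4+\delta$ and choose

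$$s=\tfrac94,\qquad\chi=0.39,\qquad w=\tfrac{2\sqrt2}3(1-3\delta),\qquad u=w-sr.$$

Since $1-\alpha=(3\alpha/4)^5$ and $n=3\delta-4\delta^2$,

$$-\frac M5=\ln\Big(1-\frac{4\delta}3\Big)+\frac{81}{256}n^2+\frac49(1-3\delta)^2n+\frac{81}{16}\delta^2\le\delta^2(-1.86+15.1|\delta|)\le0.$$

The terms linear in $\delta$ cancel. This cancellation is what dictates the value $A(1/4)^2=8/9$.

The other three conditions hold on the whole rectangle $0.2\le r\le0.27$, $0.278\le u\le0.635$, which contains our choices. The functions $R$ and $E$ are convex in $u$, so it suffices to evaluate them at the corners. There $R<-0.009$ and $E<3.86$. At $r=0.2$ we have $\rho=0$, so $\Lambda<0$. At $r=0.27$ the function $\Lambda$ is convex in $u$ and is below $-0.008$ at both ends. Thus (14) holds.

### The remaining ranges

The following table covers all other $r\in[1/k,1/2]$. In each row, $\Lambda$ is bounded at both endpoints and $R$ at the left endpoint. The entries for $M$ are lower bounds. Those for $\Lambda$, $R$ and $E$ are upper bounds. All are obtained by substitution in the formulas above.

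| $k$ | $[r_1,r_2]$ | $s$ | $u$ | $\chi$ | $\Lambda$ | $R$ | $M(r_1)$ | $M(r_2)$ | $E(r_1)$ | $E(r_2)$ |
|---|---|---|---|---|---|---|---|---|---|---|
| 3 | [1/3, .42] | 2 | .82 | 0 | −.20 | −.20 | .012 | .099 | 4.08 | 4.32 |
| 3 | [.42, .5]† | 3/2 | .60 | 0 | −.03 | −1.07 | .029 | .270 | 3.88 | 4.27 |
| 4 | [.25, .267] | 9/4 | .76 | 0 | −.26 | −.19 | .015 | .002 | 3.94 | 3.93 |
| 4 | [.267, .283] | 9/4 | .64 | 0 | −.14 | −.40 | .001 | .001 | 3.85 | 3.85 |
| 4 | [.283, .32] | 9/4 | .54 | 0 | −.02 | −.57 | .001 | .004 | 3.78 | 3.83 |
| 4 | [.32, .41] | 2 | .37 | 1 | −.07 | −.03 | .010 | .115 | 3.84 | 4.14 |
| 4 | [.41, .5]† | 3/2 | .30 | 1 | −.03 | −.63 | .087 | .396 | 3.78 | 4.29 |
| 5 | [.27, .3] | 9/4 | .25 | .98 | −.001 | −.02 | .004 | .003 | 3.73 | 3.77 |
| 5 | [.3, .335] | 2 | .26 | 1.25 | −.002 | −.05 | .008 | .003 | 3.74 | 3.83 |
| 5 | [.335, .39] | 7/4 | .27 | 1.5 | −.003 | −.07 | .002 | .021 | 3.77 | 3.99 |
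| 5 | [.39, .46]† | 3/2 | .26 | 1.8 | −.002 | −.07 | .043 | .181 | 3.84 | 4.33 |
| 5 | [.46, .5]† | 5/4 | .33 | 1 | −.05 | −1.19 | .125 | .271 | 4.18 | 4.59 |

In the unmarked rows $\Phi''(r_2)>0$, so $M$ is concave on the interval. Conditions (14) hold at both endpoints and hence throughout.

In the four rows marked †, $\Phi''(r_2)$ exceeds $-10,-16,-14,-26$, respectively. So $M$ falls below its chord by at most $|\Phi''(r_2)|(r_2-r_1)^2/8<0.02$. In these rows (14) holds at the endpoints with $M-0.02$ in place of $M$, and hence again throughout.

This proves Lemma 2. □

## 6 Hardness of approximation

The program (SDP) is the basic semidefinite relaxation, written with vectors for 0–1 variables. We use the following result.

**Theorem 2** (Raghavendra [14]). *Fix a finite set of Boolean predicates. Suppose that an instance over these predicates, of total weight 1, has basic semidefinite value at least $c$ and optimum at most $c'$. Assume the Unique Games Conjecture. Then for every $\varepsilon>0$ it is NP-hard to distinguish instances over the same predicates, of total weight 1, with optimum at least $c-\varepsilon$ from those with optimum at most $c'+\varepsilon$.*

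Apply it to the predicates $\bar x$ and $x_1\vee\dots\vee x_5$. After normalization, the instances of the next section have $c$ bounded away from zero and $c'/c\to\alpha$. Hence the ratio $\alpha+\varepsilon$ is hard for (2) with clauses of length at most five. The reduction of Section 2 carries this to UFLP of rank at most five, which proves Theorem 1(b).

## 7 An extreme example

Put $q_0=3\alpha/4$ and $f=1/(5q_0^4)$. Take $m$ variables and give each clause $\bar x_i$ the weight $1/m$. Spread the total weight $f$ evenly over all positive clauses of length five.

For the relaxation, choose orthonormal vectors $v_0,e_1,\dots,e_m$ and set

$$v_i=\tfrac14v_0+\tfrac{\sqrt3}4e_i.$$

In each clause let $T$ be the whole clause with probability $1/16$, and each singleton with probability $3/16$. Every variable has marginal $1/4$ and every pair has marginal $1/16$, in agreement with the vectors. The set $T$ is never empty. Thus (SDP) has value at least $f+3/4$.

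An assignment in which a fraction $q$ of the variables is false has value

$$f(1-q^5)+q+O(1/m).$$

The main term is concave in $q$, and its derivative vanishes at $q_0$. Since $1-q_0^5=\alpha$, its maximum is

$$f\alpha+\tfrac34\alpha=\alpha\big(f+\tfrac34\big).$$

The integrality ratio of these instances is therefore at most $\alpha+O(1/m)$. Section 3 shows that it is at least $\alpha$ on every instance of rank at most five. This proves Theorem 1(c).
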